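# Bounding Hidden Correlations in Categorical Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** A set of attributes can be strongly correlated even though every pair in it is independent. Mandros, Boley, and Vreeken search for correlated sets using normalized total correlation, and both their normalizer and their pruning rule rest on the monotonicity of entropy. We ask how far these bounds can be improved with low-order contingency tables.

We prove that all finite-valued variables satisfy $2^{H(\mathcal X)}-1\ge\sum_j\lambda_j(2^{H(X_j)}-1)$, for weights $\lambda$ from a set that depends only on the pairwise tables. For pairwise independent attributes, this gives a bound on normalized total correlation that holds for arbitrary marginals and is attained in infinitely many cases. We also show that the least joint entropy of pairwise independent variables whose entropies sum to at least $L$ is $\log L+o(1)$, which settles asymptotically a problem of Babai and of Gavinsky and Pudlák. Finally, we construct binary data on which no admissible bounding function of fixed order makes exact branch-and-bound substantially better than enumeration.

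## I. Introduction

Total correlation [2] measures the information shared by a set of attributes $\mathcal X=\{X_1,\dots,X_m\}$, including the part that no pair reveals. Mandros, Boley, and Vreeken [1] normalize it, correct it for chance, and maximize the resulting score by branch-and-bound. Their normalizer comes from the inequality

$$H(\mathcal X)\ge\max_j H(X_j).\tag{1}$$

Their bounding function likewise allows for the possibility that further attributes add no joint entropy at all.

If only marginal entropies are known, (1) cannot be improved. Pairwise contingency tables, however, are cheap to compute, and they can show that the attributes are far from being functions of one another. It is then natural to ask how much correlation can remain hidden. The difficulty lies in skewed marginals, such as those of presence/absence data, where counting the values of an attribute says little about its entropy.

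We make three contributions.

i) We strengthen (1) to an inequality that uses only pairwise tables and holds for every distribution. We characterize equality when no attribute determines the others (Sec. III).

ii) For pairwise independent attributes, we derive sharp bounds on normalized total correlation, and determine the least joint entropy in terms of the sum of entropies up to $o(1)$. We also give a bound for $2t$-wise independent attributes (Sec. IV).

iii) For binary data, we determine how large the score of [1] can be when all pairs are independent. We then prove an unconditional lower bound for exact branch-and-bound with any admissible bounding function of fixed order (Sec. V).

The closest earlier work concerns the entropy of pairwise independent variables. Rao's bound for orthogonal arrays [6] and Lancaster's argument [7] show that $m$ such variables, with $S_j$ values each, need at least $1+\sum_j(S_j-1)$ joint values. Babai [3] began the study of Shannon entropy in this setting and proved a logarithmic bound for probabilities bounded away from 0 and 1. Gavinsky and Pudlák [4] proved the exact bound $\log(m+1)$ for fair bits, together with bounds that depend on the extreme marginal probabilities. They list as open Babai's problem of finding the best bound in terms of $\sum_jH(X_j)$. Bhangale and Potukuchi [8] treat fair bits with a high order of independence, and Albanna et al. [9] bound the entropy of binary variables with given means and correlations.

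In the pairwise independent case, our inequality says that Rao's bound remains true when every number of values is replaced by the corresponding $2^H$. We have not found this statement, or its weighted form, in the literature.

Sec. II fixes notation, Secs. III–V contain the results, and Sec. VI lists what remains open.

## II. Problem Definition

Let $\mathcal X=\{X_1,\dots,X_m\}$ be non-constant, finite-valued random variables with joint distribution $p$ and marginals $p_j$. Let $S_j$ be the number of values that $X_j$ takes with positive probability. Entropy is in bits, $\log$ has base 2, and $\ln$ is the natural logarithm. For $m\ge2$, the **total correlation** and the **normalized total correlation** are

$$W(\mathcal X)=\sum_jH(X_j)-H(\mathcal X),\qquad w(\mathcal X)=\frac{W(\mathcal X)}{\sum_jH(X_j)-\max_jH(X_j)}.$$

The results of Secs. III and IV apply equally to populations and to empirical distributions.

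For a variable or a set of variables, we define the **effective degrees of freedom** as

$$g(X)=2^{H(X)}-1.$$

If $X_j$ is uniform, then $g(X_j)=S_j-1$. Pairwise tables enter through the following notion.

**Definition 1.** Weights $\lambda_1,\dots,\lambda_m\ge0$ are **feasible** for $\mathcal X$ if all real functions $f_j$ satisfy

$$\operatorname{Var}\Big(\sum_j\lambda_jf_j(X_j)\Big)\le\sum_j\lambda_j\operatorname{Var}f_j(X_j).$$

The feasible weights form the maximal correlation ribbon of Beigi and Gohari [5]. The condition involves only covariances, so it is determined by the pairwise tables. Three choices are worth noting.

- Every unit vector is feasible.
- The all-ones vector is feasible for pairwise independent variables.
- The weights $\lambda_j=1/\Lambda$ are always feasible, where $\Lambda$ is the maximum of $\operatorname{Var}(\sum_jf_j)/\sum_j\operatorname{Var}f_j$. For binary attributes, $\Lambda$ is the largest eigenvalue of the Pearson correlation matrix.

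Feasible weights remain feasible when attributes are deleted. Hence one eigenvalue computation supplies weights for every attribute subset of a dataset.

Our task is to turn feasible weights and marginal entropies into a lower bound on $H(\mathcal X)$, and then to find the limits of such bounds.

## III. A Pairwise Bound for Total Correlation

We first compare the probabilities of single outcomes. We then average this comparison in two steps, using harmonic means and then geometric means. Define the positive random variables

$$Z=\frac1{p(\mathcal X)}-1,\qquad Z_j=\frac1{p_j(X_j)}-1.\tag{2}$$

The first lemma is a weighted form of the orthogonality argument in [7] and [4].

**Lemma 1.** *If $\lambda$ is feasible, then $Z\ge Z_j$ for all $j$, and $Z\ge\sum_j\lambda_jZ_j$.*

*Proof.* Fix $x$ with $p(x)>0$, and let $z,z_j$ be the values of $Z,Z_j$ at $x$. The first claim is $p(x)\le p_j(x_j)$. For the second, put

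$$f=\frac{\mathbf 1\{\mathcal X=x\}}{p(x)}-1,\qquad f_j=\frac{\mathbf 1\{X_j=x_j\}}{p_j(x_j)}-1.$$

These functions have mean zero and variances $z$ and $z_j$, and $f_j(x_j)=z_j$. Let $F=\sum_j\lambda_jf_j$ and $T=\sum_j\lambda_jz_j$. Then $\mathbb E[fF]=F(x)=T$, and feasibility gives $\mathbb E F^2\le T$. By Cauchy–Schwarz, $T^2\le zT$, so $T\le z$. ∎

For a finite-valued random variable $U\ge0$, define the shifted **harmonic mean** and **geometric mean** by

$$\operatorname{hm}(U)=\frac1{\mathbb E[1/(1+U)]}-1,\qquad\operatorname{gm}(U)=e^{\mathbb E\ln(1+U)}-1.$$

Both are monotone in $U$. By Jensen's inequality, $\operatorname{hm}(U)\le\operatorname{gm}(U)$, with equality only if $U$ is constant.

Since $\operatorname{gm}(Z)=g(\mathcal X)$ and $\operatorname{gm}(Z_j)=g(X_j)$, we would like $\operatorname{gm}$ to be superadditive. In general it is not: $\operatorname{gm}(2U)<2\operatorname{gm}(U)$ for every non-constant $U$. We therefore have to use feasibility a second time.

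We begin with the harmonic mean, by a second-moment argument in the spirit of Chung and Erdős [10]. Up to a change of variables, $s\mapsto\operatorname{hm}(sU)$ is the transform that linearizes Boolean convolution [11], although we need nothing from that theory.

**Lemma 2.** *Let $\lambda$ be feasible, and let $U_j>0$ be a function of $X_j$. Then*

$$\operatorname{hm}\Big(\sum_j\lambda_jU_j\Big)\ge\sum_j\lambda_j\operatorname{hm}(U_j).$$

*Proof.* Write $U=\sum_j\lambda_jU_j$, $a_j=\operatorname{hm}(U_j)$, and $A=\sum_j\lambda_ja_j$. Choose

$$f_j=(1+a_j)\frac{U_j}{1+U_j}.$$

Then $\mathbb Ef_j=a_j$ and $f_j^2+f_j^2/U_j=(1+a_j)f_j$. Taking expectations gives

$$\operatorname{Var}f_j+\mathbb E[f_j^2/U_j]=a_j.\tag{3}$$

Let $F=\sum_j\lambda_jf_j$, which has mean $A$. At every outcome, Cauchy–Schwarz gives

$$(1+A)^2=\Big((1+A-F)+\sum_j\lambda_jf_j\Big)^2\le(1+U)\Big((1+A-F)^2+\sum_j\lambda_j\frac{f_j^2}{U_j}\Big).$$

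Divide by $1+U$ and take expectations. By feasibility and (3),

$$(1+A)^2\,\mathbb E\frac1{1+U}\le1+\operatorname{Var}F+\sum_j\lambda_j\mathbb E\frac{f_j^2}{U_j}\le1+A.$$

This is the claim $\operatorname{hm}(U)\ge A$. ∎

To pass to geometric means, we apply Lemma 2 at every scale.

**Lemma 3.** *Let $\lambda$ be feasible. Let $Z_j>0$ be any function of $X_j$, and let $Z$ be any function of $\mathcal X$ with $Z\ge Z_j$ for all $j$ and $Z\ge\sum_j\lambda_jZ_j$. Then*

$$\operatorname{gm}(Z)\ge\sum_j\lambda_j\operatorname{gm}(Z_j).$$

*If equality holds, then every $Z_j$ with $\lambda_j>0$ is constant or equal to $Z$.*

*Proof.* For $s\in(0,1]$, define

$$v_j(s)=\operatorname{gm}(sZ_j),\qquad a_j(s)=\operatorname{hm}(sZ_j),\qquad\rho_j(s)=\mathbb E\frac{sZ_j}{1+sZ_j}=\frac{a_j(s)}{1+a_j(s)}.$$

Define $v,a,\rho$ from $Z$ in the same way, and put $\bar v=\sum_j\lambda_jv_j$ and $\bar a=\sum_j\lambda_ja_j$. Differentiating $\ln(1+v_j)=\mathbb E\ln(1+sZ_j)$ gives

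$$sv_j'=\rho_j(1+v_j)=a_j+\rho_j(v_j-a_j).$$

Likewise, $sv'=\rho(1+v)$.

Lemma 2 and monotonicity give $a\ge\bar a$, and hence $\bar a\le\rho(1+\bar a)$. Since $Z\ge Z_j$, we also have $\rho\ge\rho_j$, so

$$\Delta:=\sum_j\lambda_j(\rho-\rho_j)(v_j-a_j)\ge0.$$

Summing the derivatives with weights $\lambda_j$, we obtain

$$s\bar v'=\bar a+\rho(\bar v-\bar a)-\Delta\le\rho(1+\bar v)-\Delta.$$

It follows that

$$\frac{d}{ds}\ln\frac{1+v}{1+\bar v}\ge\frac{\Delta}{s(1+\bar v)}\ge0.$$

Both $v$ and $\bar v$ tend to 0 as $s\to0$. Hence $v(1)\ge\bar v(1)$, as claimed.

If equality holds, the continuous function $\Delta$ vanishes identically. For each $j$ with $\lambda_j>0$, we then have $\rho(1)=\rho_j(1)$ or $v_j(1)=a_j(1)$. The first forces $Z=Z_j$, and the second forces $Z_j$ to be constant. ∎

Combining the lemmas gives our main result.

**Theorem 1.** *Let $\lambda$ be feasible for $\mathcal X$.*

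*a) It holds that*

$$2^{H(\mathcal X)}-1\ \ge\ \sum_j\lambda_j\big(2^{H(X_j)}-1\big).$$

*Equivalently, $W(\mathcal X)\le\sum_jH(X_j)-\log\big(1+\sum_j\lambda_jg(X_j)\big)$.*

*b) Suppose $w(\mathcal X)<1$. Equality holds if and only if every $X_j$ with $\lambda_j>0$ is uniform, and $\mathcal X$ is uniform on exactly $1+\sum_j\lambda_j(S_j-1)$ values.*

*Proof.* a) By Lemma 1, Lemma 3 applies to the variables in (2).

b) The stated conditions give equality directly. Conversely, suppose equality holds. Since $w(\mathcal X)<1$, we have $H(\mathcal X)>H(X_j)$, and so $Z\ne Z_j$, for every $j$. By Lemma 3, each $Z_j$ with positive weight is constant. Thus $X_j$ is uniform and $Z_j=S_j-1$. Lemma 1 now gives $Z\ge\sum_j\lambda_j(S_j-1)=\operatorname{gm}(Z)$ at every outcome, so $Z$ equals this constant. ∎

Taking $\lambda$ to be a unit vector recovers (1), and with it the bound of [1, Prop. 1]. The following classical construction shows that equality occurs both with independent pairs and with dependent ones.

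**Example 1.** Let $q$ be a prime power, let $1\le k<b$, and draw $y$ uniformly from $\mathbb F_q^b$. For each of the $m$ subspaces $V\subseteq\mathbb F_q^b$ of dimension $k$, take the attribute $(\langle u,y\rangle)_{u\in V}$. Each attribute is uniform on $q^k$ values, and $\mathcal X$ is uniform on $q^b$ values.

Every nonzero $u$ lies in exactly $M=m(q^k-1)/(q^b-1)$ of the subspaces. A function of the attribute for $V$ is a combination of the additive characters indexed by $V$. Applying Cauchy–Schwarz to each nonzero character gives $\operatorname{Var}(\sum_jf_j)\le M\sum_j\operatorname{Var}f_j$. Hence the weights $1/M$ are feasible, and both sides of Theorem 1a equal $q^b-1$. For $k=1$, the attributes are pairwise independent and $m=(q^b-1)/(q-1)$.

## IV. Correlation Hidden from Pairs

We now turn to the case in which pairwise analysis sees no dependence at all.

### A. Bounded domains

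Theorem 1 shows that skewed marginals cannot hide more normalized correlation than the uniform ones of Example 1.

**Theorem 2.** *Let $\mathcal X$ consist of $m\ge2$ pairwise independent attributes, each with at most $q$ values and with arbitrary marginals.*

*a) If $m\le q+1$, then $w(\mathcal X)\le1-1/(m-1)$.*

*b) If $m\ge q+1$, then*

$$w(\mathcal X)\le\frac{m-\log_q\big(1+m(q-1)\big)}{m-1}.$$

*For every prime power $q$, the first bound is attained for all $2\le m\le q+1$. The second is attained for all $m=(q^b-1)/(q-1)$ with $b\ge2$.*

*Proof.* Order the attributes by decreasing entropy, and let $\eta\in(0,\log q]$ be the average entropy of $X_2,\dots,X_m$. Then

$$1-w(\mathcal X)=\frac{H(\mathcal X)-H(X_1)}{(m-1)\eta}.$$

a) Since $X_1$ and $X_2$ are independent, the numerator is at least $H(X_2)\ge\eta$.

b) Put $c=(m-1)/q\ge1$. Theorem 1 with all weights equal to 1, followed by convexity, gives

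$$2^{H(\mathcal X)-H(X_1)}\ge1+2^{-H(X_1)}\sum_{j\ge2}g(X_j)\ge1+c(2^\eta-1).$$

The function $\psi(\eta)=\log(1+c(2^\eta-1))$ vanishes at 0. Its derivative $c2^\eta/(c2^\eta-c+1)$ is non-increasing, so $\psi(\eta)/\eta$ is non-increasing. Therefore

$$1-w(\mathcal X)\ge\frac{\psi(\log q)}{(m-1)\log q}=\frac{\log_q(1+m(q-1))-1}{m-1}.$$

Example 1 with $k=1$ attains b). Any $m$ of its attributes for $b=2$ attain a). ∎

For instance, the largest value of $w$ on seven pairwise independent binary attributes is exactly $2/3$.

### B. Arbitrary domains

Let $\beta(L)$ be the infimum of $H(\mathcal X)$ over all finite, pairwise independent families with $\sum_jH(X_j)\ge L$. There is no restriction on the number of attributes, their domain sizes, or their marginals. Determining $\beta$ is the problem from [3] left open in [4, Sec. 5].

**Theorem 3.** *It holds that*

*a) $\beta(L)\ge\log(1+L\ln2)$ for all $L\ge0$, and*

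*b) $\beta(L)=\log L+o(1)$ as $L\to\infty$.*

*Proof.* a) Use Theorem 1 and the inequality $2^h-1\ge h\ln2$.

b) For every prime $m\equiv3\pmod4$ there is a Hadamard matrix of order $m+1$ [12]. Normalize its first column to be all ones and delete that column. A uniformly random row then gives $m$ pairwise independent fair bits with joint entropy $\log(m+1)$. By the prime number theorem for arithmetic progressions, we can choose $L\le m\le(1+o(1))L$. This proves the upper bound.

For the lower bound, consider a family with entropy sum at least $L$. We may assume $H(\mathcal X)\le\log L$. We use the functions from the proof of Lemma 3, for the variables in (2) and with all weights equal to 1. The function $\rho$ is non-decreasing, and

$$\int_0^1\frac{\rho(s)}s\,ds=H(\mathcal X)\ln2\le\ln L.\tag{4}$$

Let $\mathcal P$ be the multiset of all marginal probabilities, omitting one most probable value of each attribute. An attribute is determined by the indicators of its remaining values. Writing $h$ for the binary entropy function, we thus have

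$$L\le\sum_{\pi\in\mathcal P}h(\pi),\qquad h(\pi)\le\min\{1,\pi\log(e/\pi)\}.$$

For a fixed $j$, put $b_x=p_j(x)/\big(p_j(x)+s(1-p_j(x))\big)$, which increases with $p_j(x)$. Then

$$\frac{\rho_j(s)}s=\sum_xb_x(1-p_j(x))\ge\sum_xb_x-\max_xb_x.$$

Since $\sum_j\rho_j\le\sum_ja_j\le a$, summing over $j$ yields

$$\sum_{\pi\in\mathcal P}\frac\pi{\pi+s}\le\frac{a(s)}s\qquad(0<s\le1).\tag{5}$$

We first show that very rare values contribute little. Let $\sigma=L^{-2}$. By (4), $\rho(\sigma)\le1/2$, so $a(s)\le2\rho(s)\le1$ for $s\le\sigma$. Evaluating (5) at $\sigma$, and integrating it over $(0,\sigma)$, gives respectively

$$\sum_{\pi<\sigma}\pi\le2,\qquad\sum_{\pi<\sigma}\pi\ln(1+\sigma/\pi)\le2\ln L.$$

As $\ln(e/\pi)\le\ln(e/\sigma)+\ln(1+\sigma/\pi)$, it follows that $\sum_{\pi<\sigma}h(\pi)=O(\log L)$.

Now let $s_0=L^{-1/2}$ and $K=\sum_{\pi\in\mathcal P}\pi/(\pi+s_0)$. For $\pi\ge\sigma$,

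$$h(\pi)\frac{\pi+s_0}\pi\le1+s_0\log(e/\sigma)=1+o(1).$$

Hence $K\ge(1-o(1))L$. By (5), $a(s)\ge sK$ for $s\le s_0$, and by monotonicity $a(s)\ge s_0K$ for $s\ge s_0$. Inserting $\rho=a/(1+a)$ into (4) gives

$$H(\mathcal X)\ln2\ge\ln(1+s_0K)+\frac{s_0K}{1+s_0K}\ln\frac1{s_0}\ge\ln K-\frac{\ln(1/s_0)}{1+s_0K}\ge\ln L-o(1).$$

All error terms depend only on $L$. ∎

### C. Higher orders

We call $\mathcal X$ **$2t$-wise independent** if every subset of at most $2t$ attributes is independent. The classical device of multiplying orthogonal functions [6], [13] reduces this case to Lemma 3.

**Theorem 4.** *Let $\mathcal X$ be $2t$-wise independent, with $t\ge1$ and arbitrary marginals.*

*a) For every partition $G_1,\dots,G_t$ of $\{1,\dots,m\}$, with empty parts allowed,*

$$H(\mathcal X)\ge\sum_{i=1}^t\log\Big(1+\sum_{j\in G_i}g(X_j)\Big).$$

*b) It holds that*

$$2^{H(\mathcal X)}\ge\frac{t!}{t^t}\sum_{|J|\le t}\ \prod_{j\in J}g(X_j).$$

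*Proof.* a) Fix $x$ and take $f_j,z_j$ as in Lemma 1. The products $f_J=\prod_{j\in J}f_j$ with $|J|\le t$ are orthogonal, and $\mathbb Ef_J^2=f_J(x)=\prod_{j\in J}z_j$. Their sum $F$ therefore satisfies $F(x)=\mathbb EF^2\ge p(x)F(x)^2$. Thus

$$\frac1{p(\mathcal X)}\ge\sum_{|J|\le t}\prod_{j\in J}Z_j\ge\prod_{i=1}^t\Big(1+\sum_{j\in G_i}Z_j\Big).$$

Take logarithms and expectations. Then apply Lemma 3 to each nonempty part, with unit weights and with $\sum_{j\in G_i}Z_j$ in the role of $Z$.

b) Assign the indices to parts independently and uniformly. The monomial for $J$ appears in $\prod_i(1+\sum_{j\in G_i}g(X_j))$ exactly when the elements of $J$ fall in distinct parts. For $|J|\le t$ this has probability at least $t!/t^t$. Exponentiate a) and average. ∎

For fixed $t$ and $m$ attributes whose entropies are bounded below by a positive constant, this gives $H(\mathcal X)\ge t\log m-O(1)$. The coefficient $t$ is optimal, since dual BCH codes give $2t$-wise independent fair bits with entropy at most $t\log(m+1)$ for infinitely many $m$ [4, Sec. 4].

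## V. Optimization

We return to the discovery problem of [1]. Consider a dataset with $d$ non-constant binary attributes and $n=2^R$ rows, where $R\ge2$. Hats denote empirical quantities. The **reliable score** of a set of $m\ge2$ attributes is

$$\hat w_{\mathrm{rel}}(\mathcal X)=\frac{\hat W(\mathcal X)-c_m}{\sum_j\hat H(X_j)-\max_j\hat H(X_j)},\qquad c_m=\sum_{i=2}^m\log\frac{n+2^i}{n-1}.$$

Smaller sets score 0. We need two estimates for the correction.

**Lemma 4.** *It holds that $c_R\le4$, and that $c_{R+j}\ge j(j+1)/2$ for $j\ge1$. Every set with positive score has at most $R+\sqrt{2R}+1$ attributes.*

*Proof.* Using $\ln(1+x)\le x$, we get $c_R\le(2n+R-5)\log e/(n-1)\le4$. For $i>R$, the $i$th term of $c_m$ exceeds $i-R$, which gives the second estimate. A positive score for $m=R+j$ therefore requires $j(j+1)/2<\hat W(\mathcal X)\le R+j$, and so $(j-1)^2<2R$. ∎

We can now say exactly, up to $O(1/\log n)$, how large a score can hide behind independent pairs.

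**Theorem 5.** *Among binary datasets with $n=2^R$ rows whose attributes are empirically pairwise independent, the largest reliable score is*

$$1-\frac{\log\log n+O(1)}{\log n}.$$

*Proof.* Pairs have negative score. For $m\ge3$, Theorem 2b gives

$$\hat w_{\mathrm{rel}}(\mathcal X)\le1-\frac{\log((m+1)/2)}{m-1}.$$

The fraction decreases with $m$, because its numerator is concave and vanishes at $m=1$. Substituting the size bound of Lemma 4 proves the upper bound.

For the lower bound, index the rows by $y\in\mathbb F_2^R$. Choose $R$ distinct nonzero vectors $u$ from a subspace of dimension $b=\lceil\log(R+1)\rceil$, and take the attributes $\langle u,y\rangle$. They are pairwise independent, and together they score at least $(R-b-4)/(R-1)$. ∎

Thus even perfectly independent pairs rule out only scores close to 1. We finish by showing that tables of any fixed order leave a similar obstacle deep inside the search.

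The algorithm of [1] sorts the attributes by decreasing entropy, and we break ties by index. It extends a node $\mathcal X$ by attributes that come later in this order. A bounding function is **admissible** if, on every dataset, its value at $\mathcal X$ is at least the score of every descendant of $\mathcal X$. Exact search prunes a node only if this value does not exceed the best score found so far.

**Definition 2.** A bounding function has **order $r$** if its value at $\mathcal X$ is determined by $n$, $d$, the indices in $\mathcal X$, and the contingency tables of $\mathcal X\cup\mathcal T$ for all attribute sets $\mathcal T$ with $|\mathcal T|\le r$.

The bounding functions of [1] have order 1. Those that also use feasible weights have order 2.

**Theorem 6.** *For every integer $r\ge1$ and every $\varepsilon\in(0,1/4)$, there is a $\delta>0$ with the following property. For all large $R$, there is a binary dataset with $n=2^R$ rows and $d=\lfloor n^\delta\rfloor$ attributes on which*

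*a) every set has reliable score at most $\varepsilon$, and*

*b) exact branch-and-bound with any admissible bounding function of order $r$ expands at least $d^{(1-3\varepsilon)\log n}$ nodes.*

*Proof.* Put $\gamma=\varepsilon/2$ and $\delta=\min\{\gamma^2/2,\varepsilon/r\}$. Index the rows by $y\in\mathbb F_2^R$, and let $X_j=\langle u_j,y\rangle$ for independent uniform vectors $u_1,\dots,u_d$. The empirical entropy of a set is the rank of its vectors. We show that both claims hold with probability tending to 1.

a) Suppose that $m\le R$ given vectors have rank below $(1-\gamma)m$. Then more than $\gamma m$ of them lie in the span of their predecessors, and each such span has dimension below $(1-\gamma)R$. This event has probability at most $2^m2^{-\gamma^2Rm}$. The sum over all sets is at most

$$\sum_{m\ge1}\big(2d\,2^{-\gamma^2R}\big)^m=o(1).$$

We may therefore assume that every $m\le R$ vectors have rank at least $(1-\gamma)m$. In particular, every attribute is a fair bit.

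For $2\le m\le R$, the score is at most $\gamma m/(m-1)\le\varepsilon$. For $m=R+j$ with $j\ge1$, the rank is at least $(1-\gamma)R$, so $\hat W\le j+\gamma R$. Since $c_m\ge j$, the score is at most $\gamma$.

b) Let $k=\lfloor(1-2\varepsilon)R\rfloor$. Call $\mathcal X\subseteq\{X_1,\dots,X_{d-R}\}$ **free** if the vectors of $\mathcal X\cup\mathcal T$ are linearly independent for every attribute set $\mathcal T$ with $|\mathcal T|\le r$. Subsets of free sets are free.

A fixed set of size $k$ fails to be free with probability at most $(d+1)^r2^{k+r-R}=o(1)$. By Markov's inequality, with probability tending to 1 the number of free sets of size $k$ is at least

$$\frac12\binom{d-R}{k}\ge d^{(1-3\varepsilon)R}.$$

It remains to show that no free set $\mathcal X$ of size $\ell\le k$ is pruned. We build a second dataset that the bounding function cannot distinguish from the first at $\mathcal X$.

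Keep the vectors of $\mathcal X$, and let $Q$ be a complement of their span. Then $\dim Q=R-\ell\ge2\varepsilon R$. Replace all other vectors by vectors of $Q$, any $r$ of which are linearly independent. As in the Gilbert–Varshamov construction, we choose them one at a time, avoiding all sums of at most $r-1$ earlier choices.

- For the last $R-\ell$ attributes, which we treat first, we stay inside a subspace of $Q$ of dimension $b=\lceil r\log R\rceil$. At most $R^{r-1}<2^b$ vectors are forbidden at each step.
- For the remaining attributes we use all of $Q$. At most $d^{r-1}<|Q|$ vectors are forbidden at each step.

In both datasets, the table of $\mathcal X\cup\mathcal T$ is uniform whenever $|\mathcal T|\le r$. The bounding function therefore has the same value at $\mathcal X$ in both.

In the second dataset, adding the last $R-\ell$ attributes to $\mathcal X$ gives a descendant of size $R$ and rank at most $\ell+b$. By Lemma 4, its score is at least

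$$\frac{R-\ell-b-4}{R-1}\ge2\varepsilon-o(1)>\varepsilon.$$

By admissibility, the bound at $\mathcal X$ exceeds $\varepsilon$. By a), it exceeds every score in the first dataset, so $\mathcal X$ is not pruned. The same holds for its ancestors, and hence every free set of size $k$ is expanded. ∎

By Lemma 4, enumerating all sets small enough to have a positive score takes only $d^{(1+o(1))\log n}$ evaluations. Since $\varepsilon$ is arbitrary, no admissible bounding function of fixed order improves the leading constant of this exponent in the worst case.

## VI. Conclusion

We studied how far low-order statistics can tighten the bounds behind normalized total correlation. Pairwise tables yield a strengthening of (1) that holds for all marginals. Under pairwise independence it is exact in infinitely many cases, and its proof also settles Babai's problem asymptotically. For exact search, however, tables of fixed order leave the worst-case exponent essentially unchanged.

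Three questions remain. We do not know whether the factor $t!/t^t$ in Theorem 4b can be removed for $t\ge2$, which would give the full entropic form of Rao's bound. Theorem 1 is attained by some pairwise tables, but it does not give the least entropy compatible with every given collection of tables. Finally, Theorem 6 is a worst-case statement, and we have not tested how much pruning Theorem 1 provides on real data.
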